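# An Exact Convergence Criterion for Momentum-based Decentralized SGD on Dynamic Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Several decentralized optimizers counter data heterogeneity by feeding the displacement of the local model back into the update. Their guarantees typically require a fixed network or an almost vanishing momentum. We determine when such methods work on changing networks.

To every linear decentralized method, with any number of buffers and local steps, we attach a number $r$ that is computable by semidefinite programming. If $r<1$, the method converges with linear speedup on smooth non-convex heterogeneous problems, over every admissible sequence of networks. If $r>1$, it diverges exponentially on quadratic losses over a periodic sequence. The main step shows that nonnegative gossip can imitate arbitrary non-commuting symmetric operators at no cost in spectral gap.

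We obtain sharp thresholds for quasi-global momentum and Exact Diffusion, and show that GT-DSUM tolerates only a tracking weight of the order of the spectral gap. Finally, we prove that a damped displacement tracker needs no heterogeneity bound and attains the fixed-network rate of Exact Diffusion on dynamic networks.

## 1 Introduction

In decentralized learning, workers alternate local updates with gossip averaging. Du and Ni [2023] proposed a unified momentum paradigm for this setting. Their D-SUM algorithm gossips a momentum buffer along with the model. Their GT-DSUM algorithm also tracks the displacement between consecutive models. Both are evaluated on a topology that varies from a full mesh to a ring. Two difficulties stand between such experiments and a theory.

- *Displacement feeds the network back into the optimizer.* For quasi-global momentum (QG-DSGDm), Lin et al. [2021] assume $\beta/(1-\beta)\le\rho/21$, where $\rho\le1$ is the spectral gap. Practice uses $\beta=0.9$. The two theorems of Du and Ni require $(4-\rho)\beta_0^2<2$ and $(4-\rho)\beta_0^2<1$ with $\beta_0\ge1$, which no parameters satisfy.
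- *Changing gossip matrices do not commute.* Unified analyses for a fixed network [Alghunaim and Yuan, 2022] rely on diagonalization. On changing networks, non-convex guarantees have been proved for individual methods, such as decentralized SGD [Koloskova et al., 2020] and gradient tracking [Huang and Yuan, 2022].

The closest general results are the semidefinite programs of Sundararajan et al. [2020] and Colla and Hendrickx [2023]. They give upper bounds, with numerical evidence of tightness. They do not use the nonnegativity or sparsity of gossip weights. A failed certificate therefore leaves open whether the method fails on any real network.

This paper makes the following **main contributions**:

- We give a convergence criterion for all linear decentralized methods on dynamic topologies. It is necessary and sufficient apart from the boundary case $r=1$ (Theorem 1).
- We show that, over all network sizes, nonnegative weights, sparse graphs and separable losses do not improve the mean-square worst case of any linear method (Theorem 2).
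- We prove a heterogeneity-independent rate on dynamic topologies for a method that gossips one vector per epoch. Its deterministic term has the optimal order $1/\rho$ (Theorem 3).
- We evaluate the criterion in closed form for QG-DSGDm and Exact Diffusion, and up to constants for GT-DSUM (Theorems 4 and 5).

## 2 The Unified Criterion

### 2.1 Notation and Preliminary

There are $n$ workers, who minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$. Local vectors are the rows of a matrix $X\in\mathbb R^{n\times d}$, and $\|X\|^2=\frac1n\|X\|_F^2$. We write $J=\mathbf{11}^\top/n$, $\bar X=JX$ and $\tilde X=X-\bar X$. A vector in $\mathbb R^d$ is identified with the matrix that has it in every row. The spectral radius is denoted by $\operatorname{sr}$.

Fix an interval $\Lambda=[\lambda_-,\lambda_+]$ with $-1<\lambda_-\le0<\lambda_+<1$ and $\lambda_-^2\le\lambda_+$. Such an interval is closed under multiplication. The main examples are $[-\lambda,\lambda]$ and the *lazy* case $[0,\lambda]$.

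**Definition 1 (Network).** A *$\Lambda$-network* is a symmetric, nonnegative, doubly stochastic matrix whose eigenvalues on $\mathbf 1^\perp$ lie in $\Lambda$. The Metropolis matrix of a $D$-regular graph with adjacency matrix $\mathsf G$ is $(I+\mathsf G)/(D+1)$.

**Definition 2 (Linear method).** The state $S=(S_1,\dots,S_m)$ consists of $m$ buffers in $\mathbb R^{n\times d}$. An epoch with network $W$ performs

$$X^k=c_k^\top S-\eta\sum_{l<k}a_{kl}G^l\quad(0\le k<K),\qquad S^+=A(W)S-\eta\sum_{k<K}b_k(W)G^k. \tag{1}$$

Here $G^k$ stacks the stochastic gradients at $X^k$, and $c_k\in\mathbb R^m$. The *symbol* $A(\lambda)=\sum_jA_j\lambda^j$ is an $m\times m$ matrix polynomial, and $A(W)=\sum_jA_j\otimes W^j$. The $b_k$ are vector polynomials, applied in the same way.

The method is *consistent* if there is $e\in\mathbb R^m$ with

$$A(1)e=e,\qquad c_k^\top e=1,\qquad \lim_{t\to\infty}A(1)^tb_k(1)=\omega_ke,\qquad \omega:=\sum_k\omega_k>0 .$$

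Consistency says that, on one worker, the method is SGD followed by a stable filter. From now on, a subscript $t$ denotes the epoch.

**Definition 3 (Gossip radius).** Let $\|\cdot\|_P$ be the operator norm induced by $\sqrt{y^\top Py}$. Define

$$r=r(A,\Lambda)=\inf_{P\succ0}\ \max_{\lambda\in\Lambda}\|A(\lambda)\|_P .$$

For an affine symbol, $r<s$ amounts to the two $m\times m$ inequalities $A(\lambda_\pm)^\top PA(\lambda_\pm)\prec s^2P$ with $P\succ0$. For higher degrees it is a univariate polynomial matrix inequality, which is also a semidefinite program.

### 2.2 Momentum and Displacement Algorithms

**D-SUM** applies the unified momentum step of Yan et al. [2018], with $\alpha\ge0$ and $0\le\beta<1$:

$$\binom xv\leftarrow M\binom xv-\eta\binom{1+\alpha\beta}{\alpha}g,\qquad M=\begin{pmatrix}1+\beta&-\beta\\1&0\end{pmatrix}. \tag{2}$$

It gossips $x$ and $v$ after $K$ steps, so its symbol is $\lambda M^K$. It is consistent with $\omega_k=1/(1-\beta)$.

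**GT-DSUM** replaces $g$ in (2) by $(1-\theta)g+\theta y$. After gossiping $x$ and $v$, it sets

$$d_t=\frac{x_t-x_{t+1}}{K\eta},\qquad y_{t+1}=W_t(y_t+d_t-d_{t-1}).$$

We start from $y_0=d_{-1}=0$, because the average of $y_t-d_{t-1}$ is conserved and would otherwise bias the method.

**QG-DSGDm** is, after rescaling its buffer,

$$X^+=W(X+\beta U-\eta G),\qquad U^+=(1-\gamma)U+\gamma(X^+-X),$$

with $0<\gamma\le1$. The default is $\gamma=1-\beta$. It is consistent for $0\le\beta<1$, and its symbol is

$$A_{\beta,\gamma}(\lambda)=\begin{pmatrix}0&0\\-\gamma&1-\gamma\end{pmatrix}+\lambda\binom1\gamma\begin{pmatrix}1&\beta\end{pmatrix}. \tag{3}$$

### 2.3 Damped Displacement Tracking

> **Algorithm 1.** Start from $X=x_0$ and $U=0$. In epoch $t$:
> 1. Set $X^0=X$, and $X^{k+1}=X^k-\eta G^k+U/K$ for $0\le k<K$.
> 2. Gossip: $X^+=W_tX^K$.
> 3. Set $U^+=U+\gamma(X^+-X^K)$.

With $\hat G=\frac1K\sum_kG^k$, step 3 reads $U^+=(1-\gamma)U+\gamma K\eta(\hat G-d_t)$. The buffer thus averages the difference between a worker's own gradient and its displacement.

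The recursion is that of Local Exact-Diffusion [Alghunaim, 2024], analyzed there for a fixed network. A related one-vector method for changing networks, in the strongly convex setting, appears in Sundararajan et al. [2020]. For $K=\gamma=1$, Algorithm 1 is Exact Diffusion, also called D² [Tang et al., 2018; Yuan et al., 2019]. It is consistent, and its symbol is $A_{1,\gamma}$.

### 2.4 Theoretical Analysis

**Assumption 1.** Each $f_i$ is $L$-smooth, and $f(x_0)-\inf f\le\Delta$. Given the past, the stochastic gradients are unbiased, independent across workers, and have variance at most $\sigma^2$.

**Assumption 2.** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

We measure stationarity at the local models $x_{t,i}$, the rows of $X_t^0$:

$$\mathcal E_T=\frac1{nT}\sum_{t<T}\sum_i\mathbb E\|\nabla f(x_{t,i})\|^2 .$$

#### Convergence Analysis of Linear Methods

**Theorem 1.** Consider a linear method with gossip radius $r$.

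**(i) Exact growth rate.** We have

$$r=\sup\ \operatorname{sr}\Big(A(W_p)\cdots A(W_1)\big|_{\mathbb R^m\otimes\mathbf 1^\perp}\Big)^{1/p},$$

where the supremum is over all $n\ge2$, all $p$ and all $\Lambda$-networks. If $\lambda_-<0$, every value below $r$ is exceeded by Metropolis matrices of $D$-regular graphs, for one $D$ and infinitely many $n$.

**(ii) Convergence.** Suppose that $r<1$, the method is consistent, $\bar S_0=e\otimes x_0$, and Assumptions 1 and 2 hold. There are $c,C>0$, depending only on the method and $\Lambda$, such that for $\eta\le c/L$ and every sequence of $\Lambda$-networks,

$$\mathcal E_T\le C\Big(\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{n}+\eta^2L^2(\sigma^2+\zeta^2)+\frac{L^2\|\tilde S_0\|^2}{T}\Big).$$

**(iii) Divergence.** Suppose that $r>1$. There are $\delta>0$ and a periodic sequence of $\Lambda$-networks, Metropolis if $\lambda_-<0$, with the following properties for $f_i(x)=\mu x^2/2$ and $0<\eta\mu\le\delta$.

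- Without noise, $\|\tilde S_t\|$ grows exponentially for all $\tilde S_0$ outside a proper subspace.
- Suppose no proper subspace of $\mathbb R^m$ contains every $b_k(\lambda)$ and is invariant under every $A(\lambda)$. Then, after a finite prefix of $\Lambda$-networks, Gaussian gradient noise makes $\mathbb E\|\tilde S_t\|^2$ grow exponentially even from $\tilde S_0=0$.

**Remark 1.** Taking $\eta\propto\sqrt{n/T}$ in (ii) gives the leading term $O(1/\sqrt{nT})$. In (iii) one may take $\mu=\min\{L,\delta/\eta\}$, so no learning rate works for the whole class.

For fixed $n$, the growth rate is a joint spectral radius, for which quadratic norms are in general conservative. Part (i) says that this gap disappears over all network sizes.

The same construction applies to finite horizons and nonlinear losses. An *operator instance* consists of:

- a Euclidean space $\mathcal H=\mathcal H_0\oplus\mathcal H_1$ and an $L$-smooth function $F$ on it;
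- symmetric operators $C_t$ on $\mathcal H_1$ with spectrum in $\Lambda$;
- an initial state in $\mathcal H^m$.

We run (1) with $W_t=I\oplus C_t$ and $G^k=\nabla F(X^k)$. Every noiseless decentralized run has this form, with $\mathcal H_0$ the consensus space and $F(X)=\frac1n\sum_if_i(x_i)$.

The *record* of a run lists the values of $F$ at the query points and at their projections onto $\mathcal H_0$. It also lists all inner products among the $\mathcal H_0$- and $\mathcal H_1$-components of the states, of these points and of the gradients there.

**Theorem 2.** Fix a linear method, $\eta$ and $T$. The $T$-epoch record of any operator instance is a limit of records of noiseless decentralized runs with $L$-smooth losses over $\Lambda$-networks. Moreover:

- $W_s=W_t$ whenever $C_s=C_t$, and the networks can be Metropolis if $\lambda_-<0$.
- An initial state in $\mathcal H_0^m$ becomes a consensus state, and $\inf f_i=\inf F$.
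- If $F$ is convex or $\mu$-strongly convex, so is each $f_i$. A minimizer of $F$ over $\mathcal H_0$ then becomes a minimizer of $f$.

**Remark 2.** Spectral relaxations, such as that of Colla and Hendrickx [2023], enlarge the class of networks in order to obtain a tractable problem. Theorem 2 shows that the enlargement to operator instances costs nothing for bounds that are uniform in $n$ and $d$. It covers fixed networks too.

#### Convergence Analysis of Algorithm 1

The next theorem uses the mixing assumption of Du and Ni. It needs neither symmetry nor Assumption 2.

**Theorem 3.** Let Assumption 1 hold. Let the $W_t$ be doubly stochastic, and independent of one another and of the samples, with $\mathbb E\|W_t\tilde X\|^2\le(1-\rho)\|\tilde X\|^2$ for all $X$. Put $h=K\eta$ and $\zeta_0^2=\frac1n\sum_i\|\nabla f_i(x_0)-\nabla f(x_0)\|^2$. There are absolute constants $c,C>0$ such that Algorithm 1 with $\gamma=\rho/12$ and $h\le c\rho/L$ satisfies

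$$\mathcal E_T\le C\Big(\frac\Delta{hT}+\frac{hL\sigma^2}{nK}+\frac{h^2L^2\sigma^2}{\rho K}+\frac{h^2L^2\zeta_0^2}{\rho^3T}\Big).$$

Consequently, a suitable $h$ gives $\mathcal E_T\le\varepsilon^2$ after

$$T=O\Big(\frac{L\Delta\sigma^2}{nK\varepsilon^4}+\frac{L\Delta\sigma}{\sqrt{\rho K}\,\varepsilon^3}+\frac{L\Delta+\zeta_0^2}{\rho\,\varepsilon^2}\Big)\ \text{epochs}.$$

**Remark 3.** The bound for gradient tracking on changing networks, as tabulated by Huang and Yuan [2022], has $\rho^{-3/2}$ and $\rho^{-2}$ in the last two terms. That method also gossips two vectors. The term $L\Delta/(\rho\varepsilon^2)$ matches their lower bound. Their multi-consensus method avoids the middle term, at the price of inner gossip loops and logarithmic factors.

## 3 Evaluation

We evaluate the criterion analytically. For D-SUM, $M$ is diagonalizable with eigenvalues $1$ and $\beta$. Hence $r=\max_{\lambda\in\Lambda}|\lambda|<1$, and Theorem 1(ii) applies for all $\alpha$, $\beta$ and $K$. Displacement methods behave differently.

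**Theorem 4.** Let $\beta,\gamma\in(0,1]$ and

$$E(\beta,\gamma)=\frac{\gamma\,\big[\beta(2+\gamma)-\gamma\big]_+^2}{2\big(\sqrt{\beta(2-\gamma)}+\sqrt{\gamma(1-\gamma+\beta\gamma)}\big)^2}.$$

The symbol (3) has $r<1$ when $\lambda<\lambda^*$ and $r>1$ when $\lambda>\lambda^*$, where

$$\lambda^*=\frac1{1+E(\beta,\gamma)}\ \text{ for }\Lambda=[0,\lambda],\qquad \lambda^*=\frac{2-\gamma}{2-\gamma+2\beta\gamma}\ \text{ for }\Lambda=[-\lambda,\lambda].$$

In contrast, $\operatorname{sr}A_{\beta,\gamma}(\lambda)<1$ for every fixed $\lambda\in[0,1)$.

**Theorem 5.** Fix $\alpha$, $\beta$ and $K$. There are $\theta_0,c,C>0$ such that GT-DSUM is consistent for $0<\theta\le\theta_0$, and for these $\theta$ and $\Lambda=[0,\lambda]$,

$$r<1\ \text{ if }\ \theta<c(1-\lambda),\qquad r>1\ \text{ if }\ \theta>C(1-\lambda).$$

In the second case, divergence occurs on any fixed network with eigenvalue $\lambda$ when one full-mesh epoch is inserted after every $\lceil6/\theta\rceil+1$ epochs.

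**Table 1.** The threshold $\lambda^*$ on dynamic topologies.

| Method | $\Lambda=[0,\lambda]$ | $\Lambda=[-\lambda,\lambda]$ |
|---|---|---|
| D-SUM | $1$ | $1$ |
| QG-DSGDm, $\beta=0.9$, $\gamma=0.1$ | $0.942\ldots$ | $0.913\ldots$ |
| Exact Diffusion / D² | $2/3$ | $1/3$ |
| Algorithm 1 | $\big(1+\frac{\gamma}{1+\sqrt{\gamma(2-\gamma)}}\big)^{-1}$ | $\frac{2-\gamma}{2+\gamma}$ |
| GT-DSUM, small $\theta$ | $1-\Theta(\theta)$ | not computed |

**Effect of $\beta$.** With $\gamma=1-\beta$, QG-DSGDm converges on lazy dynamic networks of every spectral gap exactly when $\beta\le2-\sqrt3$. Also $E(\beta,1-\beta)\to0$ as $\beta\to1$. On poorly connected networks, small and very large momenta are therefore safe, while intermediate values diverge. The spanning condition in Theorem 1(iii) holds for QG-DSGDm and Algorithm 1, so noise alone triggers this divergence.

**Effect of $\gamma$.** Since $E(1,\gamma)\ge\gamma/2$, Algorithm 1 needs $\gamma\le2(1-\lambda)/\lambda$. The damping in Theorem 3 thus has the largest possible order.

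The value $2/3$ for $\gamma=1$ is already visible with three workers. Let $P_t$ average the three pairs in turn, and put $W_t=\lambda P_t+(1-\lambda)J$. On $\mathbf 1^\perp$, the $P_t$ project onto lines $60^\circ$ apart. On flat losses the disagreement amplitude obeys $a_{t+1}=\lambda(a_t+a_{t-1}/2)$, which grows when $\lambda>2/3$.

**Scalability.** The second eigenvalue of a ring tends to $1$ as $n$ grows. By Theorem 5, for each $\theta\in(0,\theta_0]$, switching between a large ring and the full mesh destabilizes GT-DSUM.

## 4 Conclusion

One small semidefinite program decides whether a linear decentralized method converges on all dynamic topologies with a given spectrum. Gossiped momentum always passes the test. Displacement feedback passes it only below sharp thresholds, and damping it by the spectral gap gives a fast heterogeneity-independent method. We leave open the case $r=1$, the smallest network size that exhibits divergence, and an exact criterion for directed networks.

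## A Prerequisite

For a random sequence, write $[Y]=\frac1T\sum_{t<T}\mathbb E\|Y_t\|^2$.

- **Fact 1.** If $C$ is symmetric with spectrum in $\Lambda$, then $\|A(C)\|_{P\otimes I}\le\max_{\lambda\in\Lambda}\|A(\lambda)\|_P$. This follows by diagonalizing $C$.

- **Fact 2** [Berger and Wang, 1992]. For a bounded set of matrices, $\lim_t\sup\|\Pi_t\|^{1/t}=\sup_p\sup\operatorname{sr}(\Pi_p)^{1/p}$, where $\Pi_t$ ranges over products of length $t$.

- **Fact 3** (second quantization; Janson [1997], Chapter 4). Let $C$ be symmetric on $\mathbb R^q$ with $\|C\|<1$, and let $\xi$ be standard Gaussian. On Gaussian $L^2$ define
$$\Gamma_C\phi(z)=\mathbb E\,\phi\big(Cz+(I-C^2)^{1/2}\xi\big).$$
This operator is self-adjoint, preserves nonnegativity, fixes constants, and maps $\langle v,\cdot\rangle$ to $\langle Cv,\cdot\rangle$. Hermite polynomials in the eigencoordinates of $C$ form an eigenbasis. Their eigenvalues are $\prod_j\lambda_j(C)^{k_j}$ for integers $k_j\ge0$, so $\Gamma_C$ is compact.

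- **Fact 4** [Friedman, 2008]. For each $k\ge3$ and all large even $N$, some simple $k$-regular graph on $N$ vertices has adjacency norm at most $3\sqrt k$ on $\mathbf 1^\perp$.

- **Fact 5** (KYP lemma; Rantzer [1996]). Let $\operatorname{sr}A_0<1$, and let $Q(s,y)$ be a real quadratic form. Suppose its Hermitian extension is negative at $((zI-A_0)^{-1}b,1)$ for all $|z|=1$. Then some symmetric $P$ makes the following form negative definite:
$$(A_0s+by)^\top P(A_0s+by)-s^\top Ps+Q(s,y).$$

- **Fact 6.** If $\mathbb E\langle Y,N\rangle=0$ and $\epsilon>0$, then expanding the square gives
$$\mathbb E\|Y+B+N\|^2\le(1+\epsilon)\mathbb E\|Y\|^2+(2+1/\epsilon)\mathbb E\|B\|^2+2\mathbb E\|N\|^2 .$$

- **Fact 7.** Let $z_0=x_0$ and $z^+=z-h(\nabla f(z)+B+N)$, where $\mathbb E(N\mid z)=0$ and $hL\le1/6$. Then
$$[\nabla f(z)]\le\frac{4\Delta}{hT}+3[B]+6hL[N].$$
Indeed, smoothness bounds the expected change of $f$ by the expectation of $-\frac h4\|\nabla f(z)\|^2+\frac{3h}4\|B\|^2+\frac{3Lh^2}2\|N\|^2$. Summing over $t$ gives the claim.

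## B Proof of Theorem 1

**Proof sketch.** If no quadratic norm certifies a rate, duality produces symmetric operators that attain it (Lemma 1). Their entries have arbitrary signs. We convert them into gossip matrices by indexing the workers by cells of a Gaussian space (Lemma 2). We then sparsify these matrices (Lemma 3).

Lemma 1 is a finite-dimensional counterpart of losslessness results in robust control [Shamma, 1994; Meinsma et al., 2000].

**Lemma 1.** If $0<s<r$, there are $q$, $p$ and symmetric $q\times q$ matrices $C_1,\dots,C_p$ with spectrum in $\Lambda$ such that $\operatorname{sr}(A(C_p)\cdots A(C_1))>s^p$.

*Proof.* Fix $s<s_1<r$. Let $\mathcal K$ be the convex hull of the compact set

$$\{A(\lambda)yy^\top A(\lambda)^\top-s_1^2yy^\top:\ \lambda\in\Lambda,\ \|y\|=1\}.$$

Suppose that $\mathcal K$ misses the positive semidefinite cone. Strict separation then gives $P\succeq0$ with $A(\lambda)^\top PA(\lambda)\prec s_1^2P$ on $\Lambda$. This forces $P\succ0$ and $r\le s_1$, a contradiction. So there are $\lambda_1,\dots,\lambda_k\in\Lambda$ and a nonzero matrix $Y=(y_1,\dots,y_k)$ with

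$$\sum_jA(\lambda_j)y_jy_j^\top A(\lambda_j)^\top\succeq s_1^2YY^\top. \tag{4}$$

Put $q=k+m$. View $\mathbb R^m\otimes\mathbb R^q$ as the $m\times q$ matrices, so that $A(C)S=\sum_jA_jSC^j$.

Suppose that $SS^\top\succeq aYY^\top$ with $a>0$. Write $SS^\top=aYY^\top+RR^\top$ with $R$ of size $m\times m$. Matrices of equal size with the same Gram matrix differ by an orthogonal factor, so $S=(\sqrt aY,R)\,O$ with $O$ orthogonal. Choose

$$C=O^\top\operatorname{diag}(\lambda_1,\dots,\lambda_k,0,\dots,0)\,O .$$

Then

$$S^+=A(C)S=\big(\sqrt aA(\lambda_1)y_1,\dots,\sqrt aA(\lambda_k)y_k,\ A(0)R\big)O .$$

By (4), $S^+S^{+\top}\succeq as_1^2YY^\top$. Iterating from $S=(Y,0)$ gives products of every length $t$ with norm at least $s_1^t$. Fact 2 completes the proof. ∎

**Lemma 2.** Cut each coordinate of $\mathbb R^q$ at the Gaussian quantiles of order $j2^{-N}$, which gives $n=2^{Nq}$ cells of equal measure. Let $E_N$ be the conditional expectation on the cells. Let $C$ be symmetric with spectrum in $\Lambda$. Then $E_N\Gamma_CE_N$ acts on step functions as a $\Lambda$-network, and $\|E_N\Gamma_CE_N-\Gamma_C\|\to0$.

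*Proof.* The matrix entries are $w_{ab}=n\langle1_a,\Gamma_C1_b\rangle$. By Fact 3 they are symmetric and nonnegative, and each row sums to one.

On mean-zero functions, the eigenvalues of $\Gamma_C$ are nonempty products of elements of $\Lambda$. They therefore lie in $\Lambda$. So do the Rayleigh quotients of mean-zero step functions, and hence the eigenvalues of $(w_{ab})$ on $\mathbf 1^\perp$.

Finally, $E_N\to I$ strongly and $\Gamma_C$ is compact. This gives convergence in norm. ∎

**Lemma 3.** Let $\lambda_-<0$ and $\epsilon>0$, and let $W_1,\dots,W_p$ be $\Lambda$-networks on $n_0$ workers. There is $D$ such that, for all large even $N$, there are $D$-regular graphs on $n_0$ clusters of size $N$ with the following properties. Their Metropolis matrices are $\Lambda$-networks, preserve cluster-constant vectors, and act on those vectors by matrices within $\epsilon$ of $W_1,\dots,W_p$.

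*Proof.* Replace each $W$ by $(1-\epsilon')W+\epsilon'J$ with $\epsilon'$ small. Its entries are now positive, and its spectrum on $\mathbf 1^\perp$ lies in the interior of $\Lambda$. Put

$$k_{ab}=\lfloor(D+1)w_{ab}\rfloor\ \ (a\ne b),\qquad k_{aa}=D-\sum_{b\ne a}k_{ab}.$$

For large $D$, all these integers are at least $3$. Let $\mathsf G_{ab}=\mathsf G_{ba}$ be a $k_{ab}$-regular adjacency matrix from Fact 4. The block matrix $(\mathsf G_{ab})$ defines a simple $D$-regular graph.

On cluster-constant vectors, its Metropolis matrix acts by $(I+(k_{ab}))/(D+1)$, which tends to $W$ as $D\to\infty$. On the orthogonal complement its norm is at most $(1+3n_0\sqrt D)/(D+1)$, which tends to $0$. Since $0$ is interior to $\Lambda$, a large $D$ works. ∎

**Proof of (i).** Fact 1 shows that the supremum is at most $r$. For the converse, let $0<s<r$. If $\operatorname{sr}A(0)>s$, take $W=J$.

Otherwise take $C_1,\dots,C_p$ from Lemma 1. Let $L_0^2$ denote the mean-zero functions, and consider

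$$\Pi=A(\Gamma_{C_p})\cdots A(\Gamma_{C_1})\quad\text{on }\mathbb C^m\otimes L_0^2 .$$

On linear functions, $\Pi$ acts as $A(C_p)\cdots A(C_1)$. It therefore has an eigenvalue $z$ with $|z|>s^p\ge\operatorname{sr}(A(0)^p)$. Since $\Pi-A(0)^p\otimes I$ is compact, $z$ is an isolated point of the spectrum.

Define $\Pi_N$ by replacing each $\Gamma_{C_t}$ with $E_N\Gamma_{C_t}E_N$. Then $\Pi_N\to\Pi$ in norm. The Riesz projection over a small circle around $z$ is continuous in norm, so it remains nonzero for large $N$. Hence $\Pi_N$ has a spectral point of modulus greater than $s^p$.

On the orthogonal complement of the step functions, $\Pi_N$ equals $A(0)^p\otimes I$. The spectral point therefore belongs to the product of the finite networks from Lemma 2.

In both cases, the Metropolis statement follows from Lemma 3 and the continuity of eigenvalues on the cluster-constant subspace. ∎

**Proof of (ii).** Constants depend only on the method and $\Lambda$. Put $\mathcal G=\sum_k[G^k]$.

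Choose $P$ with $r'=\max_\Lambda\|A(\lambda)\|_P<1$. By Fact 1,

$$\|\tilde S^+\|_P\le r'\|\tilde S\|_P+C\eta\sum_k\|G^k\| .$$

Young's convolution inequality gives $[\tilde S]\le C\|\tilde S_0\|^2/T+C\eta^2\mathcal G$.

The averages do not depend on the networks except through the gradients. Put $z_t=x_0-\eta\sum_{s<t}\sum_k\omega_k\bar G_s^k$. Then

$$\bar S_t-e\otimes z_t=-\eta\sum_{s<t}\sum_kA(1)^{t-1-s}\big(b_k(1)-\omega_ke\big)\otimes\bar G_s^k .$$

The kernel tends to zero by consistency. Being an orbit of a fixed matrix, it does so geometrically. Hence $[\bar S-e\otimes z]\le C\eta^2\mathcal G$. Since $c_k^\top e=1$,

$$\Xi:=\sum_k[X^k-z]\le C\|\tilde S_0\|^2/T+C\eta^2\mathcal G .$$

Assumptions 1 and 2 give $\mathcal G\le C(\sigma^2+\zeta^2+[\nabla f(z)]+L^2\Xi)$. For small $\eta L$ we can absorb the last term:

$$\Xi\le C\|\tilde S_0\|^2/T+C\eta^2\big(\sigma^2+\zeta^2+[\nabla f(z)]\big). \tag{5}$$

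The sequence $z_t$ has the form in Fact 7, with $h=\omega\eta$, $[B]\le CL^2\Xi$ and $[N]\le C\sigma^2/n$. Insert (5) and absorb the term $C\eta^2L^2[\nabla f(z)]$. The claim follows from $\mathcal E_T\le2[\nabla f(z)]+2L^2\Xi$. ∎

**Proof of (iii).** By (i), some period has a product with spectral radius greater than one. For $f_i=\mu x^2/2$, the disagreement evolves linearly, by matrices that are polynomials in $\eta\mu$ and equal $A(W_t)$ at $\eta\mu=0$. Choose a circle of radius greater than one that misses the spectrum of the period product and has an eigenvalue outside it. The spectral projection $Q$ for the outside eigenvalues is nonzero and continuous for small $\eta\mu$. Every $\tilde S_0\notin\ker Q$ grows exponentially.

For the second claim, consider the vectors $y=A(\lambda_j)\cdots A(\lambda_1)b_k(\lambda_0)$ with $j\ge0$ and all $\lambda_i\in[0,\lambda_+]$. By the hypothesis and polynomial dependence on $\lambda$, they span $\mathbb R^m$. So at $\eta\mu=0$, one of them satisfies $Q(y\otimes v)\ne0$ for some $v\perp\mathbf 1$.

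Use the prefix $J+\lambda_i(I-J)$ for $i=0,\dots,j$. The noise from local step $k$ of the first epoch then has a nonzero $Q$-component, and this persists for small $\eta\mu$. Contributions of independent noise draws are orthogonal in $L^2$, so the other draws cannot cancel its growth. ∎

## C Proof of Theorem 2

Let $\mathcal H_1=\mathbb R^q$, and let $Z$ be an $\ell\times q$ matrix of independent $N(0,1/\ell)$ entries, with $\ell\ge q$. The Frobenius distance from $Z$ to the isometries $\mathbb R^q\to\mathbb R^\ell$ is at most $\|Z^\top Z-I\|_F$. This has mean square $q(q+1)/\ell$.

Apply Lemma 2 to $I_\ell\otimes C_t$ on the space of such matrices. This gives networks $W_t$ whose workers are the cells. By Fact 3, the operator $\Gamma_{I_\ell\otimes C_t}$ maps the function $Z\mapsto Zv$ to $Z\mapsto ZC_tv$.

For each cell $a$, let $Q_a$ be an isometry nearest to the mean of $Z$ on that cell. The cells come in antipodal pairs, so we can arrange $\sum_aQ_a=0$. Regard $Q$ as a step function of $Z$. Taking $\ell$ large and then $N$ large makes $\epsilon=\|Q-Z\|_{L^2}$ arbitrarily small. Since $E_N$ and $\Gamma$ are contractions,

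$$\|W_t(Qv)-QC_tv\|\le2\epsilon\|v\|. \tag{6}$$

Give worker $a$ the following loss on $\mathcal H_0\times\mathbb R^\ell$:

$$f_a(x,y)=F(x,Q_a^\top y)+\tfrac L2\|y-Q_aQ_a^\top y\|^2 .$$

This is an orthogonal sum of a copy of $F$ and a quadratic. It is $L$-smooth, has the same infimum as $F$, and inherits convexity and strong convexity.

Define $\iota(x,v)=((x,Q_av))_a$. This is an isometry that maps $\mathcal H_0$ into the consensus space and $\mathcal H_1$ into its complement. It preserves function values and commutes with taking gradients. By (6), it commutes with gossip up to an error $2\epsilon\|v\|$.

Start the decentralized run from $\iota S_0$. A run consists of finitely many operations whose Lipschitz constants do not depend on $\ell$ or $N$. By induction, it stays within $O(\epsilon)$ of the image of the operator run. Hence the records converge.

If $x^*$ minimizes $F$ over $\mathcal H_0$, then $\sum_aQ_a=0$ gives $\nabla f(x^*,0)=0$. For Metropolis networks, apply Lemma 3 and give all workers in a cluster the same loss and initial state. ∎

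## D Proof of Theorem 3

**Proof sketch.** We change variables so that the buffer obeys a contracting recursion in which $W_t$ does not appear. The buffer is compared with the heterogeneity at a slowly moving reference point.

All constants here are absolute. Let $\bar x_t$ be the average model, and let $\Phi(x)$ have rows $\nabla f_i(x)-\nabla f(x)$. The map $\Phi$ is $L$-Lipschitz. Decompose

$$\hat G=\nabla f(\bar x)+\Phi(\bar x)+B+N .$$

Here $N$ is the noise averaged over the $K$ steps, and $B$ has rows $\frac1K\sum_k(\nabla f_i(x_i^k)-\nabla f_i(\bar x))$. Given the start of the epoch, $N$ has mean zero, $\mathbb E\|N\|^2\le\sigma^2/K$ and $\mathbb E\|\bar N\|^2\le\sigma^2/(nK)$.

Double stochasticity keeps $\bar U=0$. Hence

$$\bar x^+=\bar x-h(\nabla f(\bar x)+\bar B+\bar N). \tag{7}$$

Define a reference point by $y_0=x_0$ and $y^+=y+\gamma(\bar x-y)$. Put

$$u=\bar x-y,\qquad Z=\tilde X+\frac{h\Phi(y)-U}{\gamma},\qquad R=\Phi(\bar x)-\Phi(y)+\tilde B .$$

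Substituting $X^K=X+U-h\hat G$ into Algorithm 1 gives

$$\begin{aligned}
\tilde X^+&=W_t\big((1+\gamma)\tilde X-\gamma Z-hR-h\tilde N\big),\\
Z^+&=(1-\gamma)Z+\gamma\tilde X-hR-h\tilde N+\tfrac h\gamma\big(\Phi(y^+)-\Phi(y)\big),\\
u^+&=(1-\gamma)u-h(\nabla f(\bar x)+\bar B+\bar N).
\end{aligned}$$

We have $\|R\|\le L\|u\|+\|B\|$ and $\|\Phi(y^+)-\Phi(y)\|\le\gamma L\|u\|$. Initially $\tilde X=0$, $u=0$ and $\|Z\|=h\zeta_0/\gamma$. Set

$$\mathcal R=\frac{h^2}{\rho^2}\big([\nabla f(\bar x)]+[B]+L^2[u]\big)+\frac{h^2\sigma^2}{\rho K}+\frac{h^2\zeta_0^2}{\rho^3T}.$$

**Consensus.** Apply the mixing assumption and Fact 6 to the first recursion, with $Y=(1+\gamma)\tilde X$ and $\epsilon=\rho/4$. Note that

$$(1-\rho)(1+\rho/4)(1+\gamma)^2\le(1-\rho)e^{\rho/2}\le1-\rho/2 .$$

Therefore

$$\mathbb E\|\tilde X^+\|^2\le(1-\tfrac\rho2)\mathbb E\|\tilde X\|^2+\tfrac{12}\rho\,\mathbb E\big(\gamma^2\|Z\|^2+h^2\|R\|^2\big)+\tfrac{2h^2\sigma^2}K .$$

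Summing over $t$ and using $24\gamma^2/\rho^2=1/6$ gives $[\tilde X]\le\frac16[Z]+C\mathcal R$.

**Tracking.** Apply Fact 6 with $\epsilon=\gamma/2$ to the other two recursions. For $Z$, use $\|(1-\gamma)Z+\gamma\tilde X\|^2\le(1-\gamma)\|Z\|^2+\gamma\|\tilde X\|^2$. Summing gives $[Z]\le3[\tilde X]+C\mathcal R$ and $[u]\le C\mathcal R$. Together these yield

$$\Xi:=[\tilde X]+[Z]+[u]\le C\mathcal R. \tag{8}$$

**Local drift.** We have

$$X^k-\bar x=\tilde X+\tfrac kK\Big(\gamma(\tilde X-Z)+h\big(\Phi(y)-\Phi(\bar x)\big)-h\nabla f(\bar x)\Big)-\eta\sum_{l<k}\big(G^l-\nabla f(\bar x)-\Phi(\bar x)\big).$$

Let $V=\max_{k<K}\mathbb E\|X^k-\bar x\|^2$. The last term has second moment at most $2h^2L^2V+2h^2\sigma^2/K$. For small $hL$, the multiple of $V$ can be absorbed. Since $\mathbb E\|B\|^2\le L^2V$,

$$[B]\le CL^2\big(\Xi+h^2[\nabla f(\bar x)]+h^2\sigma^2/K\big). \tag{9}$$

**Conclusion.** For small $hL/\rho$, (8) and (9) give

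$$L^2\Xi+[B]\le C\Big(\frac{h^2L^2}{\rho^2}[\nabla f(\bar x)]+\frac{h^2L^2\sigma^2}{\rho K}+\frac{h^2L^2\zeta_0^2}{\rho^3T}\Big).$$

Apply Fact 7 to (7) and absorb the gradient term. The bound follows from $\mathcal E_T\le2[\nabla f(\bar x)]+2L^2\Xi$. For the epoch count, take $hL$ to be a small multiple of $\min\{\rho,\ nK\varepsilon^2/\sigma^2,\ \sqrt{\rho K}\,\varepsilon/\sigma\}$. ∎

## E Proof of Theorem 4

Write (3) as $A_0+\lambda bc^\top$. The eigenvalues of $A_0$ are $0$ and $1-\gamma$. Its transfer function is

$$H(z)=c^\top(zI-A_0)^{-1}b=\frac1z\Big(1+\beta\gamma\,\frac{z-1}{z-1+\gamma}\Big).$$

Let $\mathbb D$ be the closed disc with diameter $\Lambda$. We first show that the classical circle criterion decides on which side of one $r$ lies.

*Suppose $1/H(z)\notin\mathbb D$ for all $|z|=1$.* Apply Fact 5 with $Q(s,y)=(y-\lambda_-c^\top s)(\lambda_+c^\top s-y)$. Taking $y=0$ gives $A_0^\top PA_0\prec P$, so $P\succ0$. Taking $y=\lambda c^\top s$ with $\lambda\in\Lambda$ makes $Q\ge0$, so $\|A(\lambda)\|_P<1$. Hence $r<1$.

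*Suppose $1/H(z)$ is interior to $\mathbb D$ for some $|z|=1$.* The same then holds for some $|z|>1$. Put $\delta=1/H(z)$ and $s=(zI-A_0)^{-1}b$, so that $(A_0+\delta bc^\top)s=zs$.

Identify $\mathbb C$ with $\mathbb R^2$, and let $\lambda_c$ be the midpoint of $\Lambda$. For each $u\in\mathbb C$, there is a reflection $R$ such that $C=\lambda_cI+|\delta-\lambda_c|R$ maps $u$ to $\delta u$. This $C$ is symmetric with spectrum in $\Lambda$. Taking $u=z^tc^\top s$ shows that $z^ts$ is a trajectory of matrices $A(C_t)$. By Fact 1, $r\ge|z|>1$.

The threshold is therefore $1/\max|H|$ for $[-\lambda,\lambda]$ and $1/\max\operatorname{Re}H$ for $[0,\lambda]$, with maxima over $|z|=1$. Put $x=1-\operatorname{Re}z\in[0,2]$. Then

$$\Big|\frac{z-1}{z-1+\gamma}\Big|^2=\frac{2x}{\gamma^2+2(1-\gamma)x}$$

is increasing in $x$. Hence $\max|H|=|H(-1)|=1+2\beta\gamma/(2-\gamma)$. Next,

$$\operatorname{Re}H-1=\frac{x(a_1-a_2x)}{a_3+a_4x},$$

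where $a_1=\gamma(\beta(2+\gamma)-\gamma)$, $a_2=2(1-\gamma+\beta\gamma)$, $a_3=\gamma^2$ and $a_4=2(1-\gamma)$.

If $a_1\le0$, the maximum is $0$. Otherwise it is attained in $(0,a_1/a_2)\subset(0,3/2)$. It is the smaller value $E$ for which $x(a_1-a_2x)=E(a_3+a_4x)$ has a double root:

$$E=\frac{a_1^2}{\big(\sqrt{a_2a_3}+\sqrt{a_2a_3+a_1a_4}\big)^2}.$$

Since $a_2a_3+a_1a_4=2\beta\gamma(2-\gamma)$, this equals $E(\beta,\gamma)$.

For fixed $\lambda\in[0,1)$, the matrix (3) has nonnegative trace and determinant $\lambda(1-\gamma+\beta\gamma)\in[0,1)$. Also $1-\operatorname{tr}+\det=\gamma(1-\lambda)>0$. Both eigenvalues therefore lie in the open unit disc. ∎

## F Proof of Theorem 5

Constants depend only on $\alpha$, $\beta$ and $K$. Put $q=\eta y_t$, and use the state coordinates

$$z=\frac{x-\beta v}{1-\beta},\qquad u=x-v,\qquad\delta=\eta d_{t-1},\qquad w=q-\delta .$$

Then $x=z-\frac\beta{1-\beta}u$. By (2), for a constant $a$, the symbol $A_\theta(\lambda)$ acts as

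$$z^+=\lambda\Big(z-\frac{K\theta}{1-\beta}q\Big),\quad u^+=\lambda(\beta^Ku+a\theta q),\quad\delta^+=\frac{x-x^+}K,\quad w^+=\lambda w-(1-\lambda)\delta^+ .$$

**Consistency.** At $\lambda=1$, the coordinate $w$ is conserved, even in the presence of gradients. On $w=0$, the pair $(u,\delta)$ evolves on its own, with eigenvalues $\beta^K$ and $0$ at $\theta=0$. It is therefore stable for small $\theta$. The gain $\omega$ is continuous in $\theta$ and equals $K/(1-\beta)$ at $\theta=0$.

**Convergence.** Let $\theta=0$ and $\lambda\in[0,1]$. Then

$$(\delta^+)^2\le C_1\big((1-\lambda)z^2+u^2\big),\qquad (w^+)^2\le\lambda w^2+(\delta^+)^2 .$$

Let $V=z^2+u^2+\epsilon(w^2+\delta^2)$, where $2\epsilon C_1=(1-\beta)/2$. We obtain

$$V^+\le\lambda z^2+\beta u^2+\epsilon\lambda w^2+\tfrac{1-\beta}2\big((1-\lambda)z^2+u^2\big)\le\Big(1-\frac{(1-\beta)(1-\lambda)}2\Big)V .$$

The symbol depends polynomially on $\theta$. So in the norm $\sqrt V$,

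$$\|A_\theta(\lambda)\|\le1-\frac{(1-\beta)(1-\lambda)}4+C_2\theta. \tag{10}$$

This gives $r<1$ on $[0,\lambda]$ whenever $\theta<c(1-\lambda)$.

**Divergence.** Let $s$ be the state with $x=v=q=0$ and $\delta=1$. The full-mesh symbol $A_\theta(0)$ maps every state to $(x/K)s$. Thus $s$ is an eigenvector of $A_\theta(0)A_\theta(\lambda)^\tau$ with eigenvalue $x_\tau/K$, where $x_\tau$ is the model coordinate of $A_\theta(\lambda)^\tau s$. Take $\tau=\lceil6/\theta\rceil+1$.

First let $\lambda=1$. Then $w\equiv-1$, and $u=\delta=0$ after one epoch. From then on, $(u,\delta)$ is a stable system with an input of size $O(\theta)$. Hence $u,\delta=O(\theta)$, and $q\le-1/2$ for small $\theta$. It follows that

$$x_\tau/K\ge\theta(\tau-1)/2-O(\theta)\ge2 .$$

For $\lambda<1$, telescoping and (10) give

$$\|A_\theta(\lambda)^\tau-A_\theta(1)^\tau\|\le C_3\,\tau(1+C_2\theta)^\tau(1-\lambda)\le C_4\,\frac{1-\lambda}\theta .$$

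If $\theta>C(1-\lambda)$ with $C$ large, the eigenvalue $x_\tau/K$ still exceeds one. The stated schedule is then unstable, and $r>1$ by Fact 1. As in Theorem 1(iii), the instability persists on the losses $\mu x^2/2$ for small $\eta\mu$. ∎
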